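# A Logic for Bayes' Rule: Graded Completeness over Sets of Priors and the Impossibility of a Finitary Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boldrin and Sossai turned the fusion of possibility distributions into a connective, gave the resulting logic a complete Gentzen calculus, and asked for a similar treatment of probabilistic updating. We study this question for Bayes' rule, that is, for Jeffrey conditionalization in its likelihood form. The connective $\otimes$ multiplies likelihood functions. Two likelihoods are incompatible when their product has small expectation under every prior in a given set, and atoms denote arbitrary sets of likelihoods that are closed under double negation. Our first result is that, when all sets of priors are allowed, affine logic with weighted sequents and an averaging rule is complete in the graded sense of Pavelka, with computable degrees. Our second result is that no recursively enumerable calculus is sound and complete in the ordinary sense. This holds already for unweighted sequents in $\otimes$ and $\neg$, for any fixed incompatibility threshold, and for uniform priors on finite sets. It follows that the identities satisfied by duals and pointwise products of finite-dimensional normalized unconditional norms are undecidable.

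## 1 INTRODUCTION

A logic of uncertainty can describe one state of information, or it can also describe how states are combined. The Dynamic Possibilistic Logic (DPL) of [Boldrin and Sossai 95] is of the second kind. It treats possibility distributions as a phase space in the sense of [Girard 87], so that fusion becomes the connective $\otimes$ and incompatibility becomes negation. DPL has a complete Gentzen calculus, and each of its formulae reduces effectively to a possibilistic knowledge base.

Its authors regarded possibility theory as the easy first case. They asked for a syntactic account of other combination operators, among them Jeffrey conditionalization, and they doubted that the reduction to normal form would survive for richer measures. This paper addresses both points for probability.

A Jeffrey update multiplies the prior by a function and normalizes the result. If updates are specified by these functions, they compose by pointwise multiplication [Field 78], [Wagner 02]. We read such a function as a likelihood: $f(w)\in[0,1]$ is the probability of the observation in world $w$. Conditionally independent observations $f$ and $g$ then combine into $fg$. We call them incompatible if the probability of making both is at most $\varepsilon$ under every admissible prior. The rest of the construction is that of DPL, and when every prior is admissible we recover its algebra of truth values (theorem 1).

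There are two main results.

* Over the class of all sets of priors, the logic is generated by the rules of affine logic, stated for weighted sequents, together with one rule expressing Hölder's inequality. Completeness holds in the graded form of [Pavelka 79]: a sequent is valid iff it is derivable with an arbitrarily small defect (theorems 2 and 3).
* The limit in this statement cannot be removed by any choice of effective rules. Validity is $\Pi^0_1$-complete, already for ordinary sequents in $\otimes$ and $\neg$. It remains $\Pi^0_1$-hard if only uniform priors on finite sets are allowed (theorems 4 and 5).

The doubt about normal forms is therefore confirmed for this semantics: there is no computable, validity-preserving translation into any effectively axiomatized logic. Our atoms range over all truth values, whereas those of DPL are crisp. This difference alone does not explain the result, since unrestricted atoms in the algebras of DPL give propositional Łukasiewicz logic, which is decidable.

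Several lines of earlier work are close to ours. Complete logics of probabilistic update exist when updates are numerically specified objects inside a modality [van Benthem, Gerbrandy and Kooi 09]. Here combination is a connective between arbitrary formulae. Probabilistic coherence spaces [Danos and Ehrhard 11] use a similar orthogonality, but their tensor passes to a product space, while ours stays on one set of worlds. Numerical weights occur in the logics of [Bacci et al. 23], and graded provability in the quantitative linear logic of [Capucci et al. 26], whose additive connectives are interpreted by $p$-sums. For a single prior our connectives are bounded versions of the pointwise products and Köthe duals studied in [Lozanovskii 69], [Schep 10] and [Kolwicz, Leśnik and Maligranda 14]. We know of no earlier completeness or undecidability theorem for these operations.

The negative result should be compared with the decidability of affine logic, which holds even with exponentials [Kopylov 95]. The undecidability proof for linear logic [Lincoln et al. 92] uses exponentials to reuse instructions, and the one for bunched implications [Galatos et al. 26] uses distributive additives. Our sequents have neither, and weakening is valid. An infinite computation fits into one sequent because averaging halves the cost of each successive step.

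Section 2 presents the semantics and the calculus, section 3 the results on precise priors, and section 4 the proofs.

## 2 THE PROPOSITIONAL SYSTEM

### 2.1 THE SEMANTICS

The language is

$$A ::= p \mid \neg p \mid \mathbf 0 \mid \mathbf 1 \mid A\otimes A \mid A \,⅋\, A \mid A\,\&\,A \mid A\oplus A .$$

Negation is extended to an involution by the De Morgan laws, which exchange $\mathbf 0$ with $\mathbf 1$, $\otimes$ with ⅋, and $\&$ with $\oplus$. We put $A\to B=\neg(A\otimes\neg B)$. A formula is *multiplicative* if it contains neither $\&$ nor $\oplus$.

**Def. 1** *A frame is a triple $\langle W,M,\varepsilon\rangle$, where $W$ is a measurable space, $M$ is a nonempty set of probability measures on $W$ (the priors), and $0<\varepsilon<1$ (the threshold). It is* finite *if $W$ and $M$ are finite,* precise *if $M$ has one element, and* uniform *if $W$ is finite and its only prior is the uniform one.*

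All subsets of a finite $W$ are taken to be measurable. Let $\mathcal P$ be the monoid of measurable functions $W\to[0,1]$ under pointwise product. Put

$$\bot=\Big\{f\in\mathcal P:\int f\,d\mu\le\varepsilon\text{ for all }\mu\in M\Big\},\qquad G^\perp=\{f\in\mathcal P: fg\in\bot\text{ for all }g\in G\}.$$

A *fact* is a set $G$ with $G=G^{\perp\perp}$, or equivalently a set of the form $H^\perp$. Products of sets are taken elementwise.

**Def. 2** *A model is a frame together with a fact $\|p\|$ for each atom $p$. The interpretation is extended by*

$$\|\mathbf 0\|=\bot,\quad \|\neg A\|=\|A\|^\perp,\quad \|A\,\&\,B\|=\|A\|\cap\|B\|,\quad \|A\otimes B\|=(\|A\|\,\|B\|)^{\perp\perp}.$$

Since $\|p\otimes\neg p\|=\bot$, every multiplicative formula is equivalent to one built from atoms by $\otimes$ and $\neg$.

Likelihoods can be raised to fractional powers, so we let formulae occur with fractional multiplicities.

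**Def. 3** *A sequent is a finite formal sum $\Gamma=\sum_A\alpha_AA$ with weights $\alpha_A\ge0$. Put*

$$\|\Gamma\|=\Big\{\prod_{\alpha_A>0}f_A^{\alpha_A}: f_A\in\|A\|\Big\}.$$

*The sequent* holds *in a model if $\|\Gamma\|\subseteq\bot$. It is* valid in a class of frames *if it holds in all models on these frames, and* valid *if it holds in all models. It is* rational *if its weights are rational, and* ordinary *if they are integers.*

A sequent thus asserts that its members are jointly incompatible. The two-sided sequent $A_1,\dots,A_m\vdash B_1,\dots,B_n$ stands for $\sum A_i+\sum\neg B_j$. In particular, $A\vdash B$ holds iff $\|A\|\subseteq\|B\|$.

**Theorem 1** *Let $W$ be discrete and let $M$ contain all point masses. Then $\pi\mapsto\{f:f\le\varepsilon^{1-\pi}\}$ is an order isomorphism from the possibility distributions $\pi:W\to[0,1]$ onto the facts. It carries $1-\pi$ to negation, and $(\pi_1+\pi_2-1)\vee0$ to $\otimes$.*

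The algebra of DPL is therefore the algebra of Bayes' rule under complete ignorance of the prior.

### 2.2 THE PROOF SYSTEM DBL

The calculus DBL (Dynamic Bayesian Logic) operates on rational sequents. Its derivations are finite, and $\alpha>0$ and $\lambda\in[0,1]$ are rational.

**Structural rules:**

$$\text{id)}\ \ A+\neg A\qquad\qquad \text{w)}\ \ \frac{\Gamma}{\Gamma+\Delta}\qquad\qquad \text{cut)}\ \ \frac{\Gamma+\alpha A\qquad\Delta+\neg A}{\Gamma+\alpha\Delta}$$

**Logical rules:**

$$\mathbf 0)\ \ \mathbf 0\qquad\qquad \otimes)\ \ \frac{\Gamma+A+B}{\Gamma+(A\otimes B)}\qquad\qquad ⅋)\ \ \frac{\Gamma+A\qquad\Delta+B}{\Gamma+\Delta+(A\,⅋\,B)}$$

$$\&)\ \ \frac{\Gamma+A_i}{\Gamma+(A_1\,\&\,A_2)}\ \ (i=1,2)\qquad\qquad \oplus)\ \ \frac{\Gamma+A\qquad\Gamma+B}{\Gamma+(A\oplus B)}$$

**Averaging:**

$$\text{avg)}\ \ \frac{\Gamma\qquad\Delta}{\lambda\Gamma+(1-\lambda)\Delta}$$

Notes:

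1. With integer weights and without avg), this is multiplicative-additive affine logic.

2. Averaging yields new ordinary sequents. Let $E=(p\otimes p)\oplus(q\otimes q)$. Both $2p+\neg E$ and $2q+\neg E$ are derivable, and their average is $p,q\vdash E$. This has no cut-free affine proof, hence no affine proof.

3. The DPL axiom $(A\otimes C)\,\&\,(B\otimes C)\vdash(A\,\&\,B)\otimes C$ fails on the uniform frame with two worlds and $\varepsilon=1/2$. Take the incomparable facts $A=\{(1,\frac12)\}^\perp$ and $B=\{(\frac12,1)\}^\perp$, and let $C=\neg(A\,\&\,B)$. The right side is $\bot$, while $A\otimes C$ and $B\otimes C$ both properly contain $\bot$. By convexity each contains a constant greater than $1/2$, and so does their intersection.

4. The terms $\delta\mathbf 0$ take the place of Pavelka's truth constants. We read $\Gamma+\delta\mathbf 0$ as "$\Gamma$ holds up to a defect $\delta$". For $\delta=1$ it is always derivable.

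**Theorem 2** *Fix $\varepsilon\in(0,1)$. For a rational sequent $\Gamma$ the following are equivalent:*

1. *$\Gamma+\delta\mathbf 0$ is derivable in DBL for every rational $\delta>0$;*
2. *$\Gamma$ is valid;*
3. *$\Gamma$ is valid in the finite, not necessarily precise, frames with threshold $\varepsilon$.*

In particular the logic does not depend on the threshold. Let $d(\Gamma)$ be the infimum of the rationals $\delta\ge0$ for which $\Gamma+\delta\mathbf 0$ is derivable.

**Theorem 3** *For rational $\Gamma$ and rational $\delta\ge0$, the sequent $\Gamma+\delta\mathbf 0$ is valid iff $\delta\ge d(\Gamma)$. There is an algorithm that computes $d(\Gamma)$ to any prescribed precision. The set of valid rational sequents is $\Pi^0_1$.*

## 3 PRECISE PRIORS

### 3.1 NON-AXIOMATIZABILITY

An instance of the *infinite Post correspondence problem* is a finite family $\mathcal I=(u_a,v_a)_{a\in\Sigma}$ of pairs of nonempty words over a two-letter alphabet. A solution is an infinite sequence $a_1a_2\dots$ with $u_{a_1}u_{a_2}\dots=v_{a_1}v_{a_2}\dots$. Solvability is undecidable [Ruohonen 85], and in fact $\Pi^0_1$-complete [Finkel 15].

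**Theorem 4** *From $\mathcal I$ one can compute an ordinary multiplicative sequent $\Gamma_{\mathcal I}$ with these properties:*

1. *If $\mathcal I$ has a solution, then $\Gamma_{\mathcal I}$ is valid.*
2. *If $\mathcal I$ has no solution, then for every $\varepsilon\in(0,1)$ the sequent $\Gamma_{\mathcal I}$ has a countermodel on a uniform frame with threshold $\varepsilon$. It also has one on every precise frame whose prior is atomless.*

**Theorem 5** *Let $\mathcal K$ be a class of frames that contains either all uniform frames with some fixed threshold, or one precise frame with an atomless prior. Then the set of ordinary multiplicative sequents valid in $\mathcal K$ is $\Pi^0_1$-hard, and hence not recursively enumerable. For the class of all frames it is $\Pi^0_1$-complete.*

So none of these classes has a sound and complete calculus with finite, effectively checkable proofs. Nor can their sequents be translated computably, preserving and reflecting validity, into propositional or first-order possibilistic logic.

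The reduction also has a consequence outside logic. Call a norm on $\mathbb R^n$ *standard* if it depends only on the absolute values of the coordinates and equals $1$ on each coordinate vector. For standard $X,Y$, let $X^*$ be the dual norm. Let $X\odot Y$ be the norm whose unit ball is the convex hull of the coordinatewise products of vectors from the two unit balls. Both norms are again standard.

**Theorem 6** *Given a term built from variables by ${}^*$ and $\odot$, it is $\Pi^0_1$-hard to decide whether its value is the $\ell^1$ norm for every $n$ and every assignment of standard norms on $\mathbb R^n$. The same is true if the value need only agree with the $\ell^1$ norm up to a factor independent of $n$ and of the assignment.*

### 3.2 A LAW THAT REQUIRES PRECISION

Sets of priors are needed in theorem 2, because the language can distinguish them from single priors.

**Theorem 7** *The sequent*

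$$q,\ \neg(q\otimes q),\ \neg(q\otimes q)\ \vdash\ \neg(p\otimes q)\otimes\neg(\neg p\otimes q)$$

*is valid in the finite precise frames, but not in all finite frames.*

We leave open the problem of finding a graded calculus for precise frames. We also do not treat quantifiers, or the non-commutative form of Jeffrey's rule in which posterior probabilities are prescribed.

## 4 PROOFS OF THEOREMS

**Lemma 1** *In every model:*

1. *Every fact contains $\bot$, is downward closed and convex, and is closed under geometric means $f^\lambda g^{1-\lambda}$.*
2. *$(G_1^{\perp\perp}\cdots G_n^{\perp\perp})^{\perp\perp}=(G_1\cdots G_n)^{\perp\perp}$ for all $G_1,\dots,G_n\subseteq\mathcal P$.*
3. *$\|\Gamma+\Delta\|=\|\Gamma\|\,\|\Delta\|$, and $\|\alpha\Gamma\|=\{f^\alpha:f\in\|\Gamma\|\}$ for $\alpha>0$.*

**Proof** The first three properties in 1 are immediate for a set $H^\perp$. The fourth follows from $f^\lambda g^{1-\lambda}\le\lambda f+(1-\lambda)g$.

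For 2, if $k\in(GH)^\perp$ then $kH\subseteq G^\perp$, so $kHG^{\perp\perp}\subseteq\bot$. Thus $G^{\perp\perp}H\subseteq(GH)^{\perp\perp}$. Apply this to each factor.

For 3, observe that $f^\alpha g^\beta$ is the $(\alpha+\beta)$-th power of a geometric mean of $f$ and $g$. □

**Proof of theorem 1** Here $\bot=\{f:f\le\varepsilon\}$. Hence $G^\perp=\{f:f\le\min(1,\varepsilon/\sup G)\}$, with $\varepsilon/0=\infty$. The facts are therefore exactly the sets $\{f:f\le u\}$ with $\varepsilon\le u\le1$. Negation sends $u$ to $\varepsilon/u$, and $\otimes$ sends $u,v$ to $\max(\varepsilon,uv)$. Substitute $u=\varepsilon^{1-\pi}$. □

**Lemma 2** *In each model the axioms of DBL hold and its rules are sound, even with real weights. If $\Gamma+\delta\mathbf 0$ holds for arbitrarily small $\delta>0$, then $\Gamma$ holds.*

**Proof** By lemma 1, $\Gamma+A$ holds iff $\|\Gamma\|\subseteq\|A\|^\perp$. The axioms and the logical rules now follow from def. 2. Weakening is sound because $\bot$ is downward closed. The second premise of cut) says that $\|\Delta\|\subseteq\|A\|$, so $\|\alpha\Delta\|\subseteq\|\alpha A\|$. Averaging is sound because $\bot=\{1\}^\perp$ is closed under geometric means.

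Finally, the constant $\varepsilon$ belongs to $\|\mathbf 0\|$. So if $\Gamma+\delta\mathbf 0$ holds, then $\int f\,d\mu\le\varepsilon^{1-\delta}$ for all $f\in\|\Gamma\|$ and $\mu\in M$. Let $\delta\to0$. □

For completeness, fix a finite set $\Phi$ of formulae that contains $\mathbf 0$ and is closed under subformulae and negation. We identify the sequents over $\Phi$ with the vectors of $\mathbb R_+^\Phi$. A formula is then a coordinate vector; in particular $\mathbf 0$ is not the origin. Write $|x|$ for the $\ell^1$ norm. Let $C$ be the closure of the set of derivable sequents over $\Phi$, and put

$$\Pi=\{\pi\in[0,1]^\Phi:\langle\pi,x\rangle\ge1\text{ for all }x\in C\}.$$

**Lemma 3** *The set $C$ is convex, upward closed, and closed under the logical rules within $\Phi$, with real contexts. A vector $x\in\mathbb R_+^\Phi$ lies in $C$ iff $\langle\pi,x\rangle\ge1$ for all $\pi\in\Pi$. Every $\pi\in\Pi$ has $\pi(\mathbf 0)=1$.*

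**Proof** By weakening, $x\in C$ iff every rational vector exceeding $x$ in all coordinates is derivable. The closure properties follow by rational approximation from above. In the same way, weakening and cut) give

$$x+\alpha A\in C,\quad z\in C\quad\Longrightarrow\quad x+\alpha z\in C.\tag{1}$$

Suppose $x+\alpha A\in C$ with $\alpha<1$. Iterating $z\mapsto x+\alpha z$ and using (1), we get $x/(1-\alpha)\in C$.

Now let $y\notin C$. Separation gives a vector $\pi$ with $\langle\pi,y\rangle<\inf_{z\in C}\langle\pi,z\rangle$. Since $C$ is upward closed, $\pi\ge0$, so we can normalize the infimum to $1$. If $\pi(A)>1$, lower this coordinate to $1$. The inequalities on $C$ are preserved. Indeed, write $z\in C$ as $x+\alpha A$ with $x(A)=0$. The case $\alpha\ge1$ is clear, and for $\alpha<1$ the previous paragraph gives $\langle\pi,x\rangle\ge1-\alpha$. Treating the coordinates in turn, we reach $\pi\in\Pi$ with $\langle\pi,y\rangle<1$.

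The last assertion follows from $\mathbf 0\in C$. □

**Proof of theorem 2** Lemma 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. For $3\Rightarrow1$ we build a frame in which $\bot$, near the constant function $1$, looks like $C$. The induction on formulae, and the device of counting all large contexts as inconsistent, are adapted from the syntactic phase models of [Okada and Terui 99].

Suppose that $\Gamma+\delta\mathbf 0$ is not derivable, with $\delta>0$, and choose $\Phi$ containing the formulae of $\Gamma$. Then $\Gamma\notin C$. Otherwise $\Gamma+\frac{\delta}{|\Phi|}\sum_{A\in\Phi}A$ would be derivable, and cuts with the sequents $\mathbf 0+\neg A$ would give $\Gamma+\delta\mathbf 0$. So the compact set $\Pi$ is nonempty, and $\rho(x)=\min_{\pi\in\Pi}\langle\pi,x\rangle$ satisfies $\rho(\Gamma)<1$.

*The frame.* Let $\sigma\in(0,1)$ be small, with $\eta=\sigma^3\le1-\varepsilon$. Choose a finite $\Pi_\sigma\subseteq\Pi$ that is $\sigma^2$-dense in the maximum norm. Put $W=\Phi\cup\{\dagger\}$. For $\pi\in\Pi_\sigma$ let $\pi^+(A)=\pi(A)+\sigma$, and define a prior by

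$$\mu_\pi(A)=\frac{\varepsilon\,\pi^+(A)}{|\pi^+|-\eta}\qquad(A\in\Phi).$$

Since $|\pi^+|\ge1$, these numbers sum to at most $1$. The remaining mass goes to $\dagger$. Let $M=\{\mu_\pi:\pi\in\Pi_\sigma\}$.

For $f\in\mathcal P$ define $x_f\in\mathbb R_+^\Phi$ by $x_f(A)=(1-f(A))/\eta$. If $f(\dagger)=0$, direct substitution gives

$$f\in\bot\iff\min_{\pi\in\Pi_\sigma}\langle\pi,x_f\rangle+\sigma|x_f|\ge1.\tag{2}$$

*Products are almost sums.* The function $\psi(x)=\rho(x)+\sigma|x|$ is monotone and $2$-Lipschitz. Let $f=f_1f_2f_3$ with $f(\dagger)=0$, and put $x=\sum_i x_{f_i}$. We claim that

$$f\in\bot\ \Rightarrow\ \psi(x)\ge1-\sigma,\qquad\qquad\psi(x)\ge1+6\sigma\ \Rightarrow\ f\in\bot.\tag{3}$$

The first implication is clear if $|x|\ge1/\sigma$. Otherwise it follows from (2), from $x_f\le x$, and from $\min_{\Pi_\sigma}\langle\pi,x\rangle\le\rho(x)+\sigma^2|x|$.

For the second it suffices, by (2), to show $\psi(x_f)\ge1$. This is clear if some $|x_{f_i}|\ge1/\sigma$, since $x_f\ge x_{f_i}$. Otherwise Bonferroni's inequality gives $|x-x_f|\le\eta\sum_{i<j}|x_{f_i}|\,|x_{f_j}|\le3\sigma$, and so $\psi(x_f)\ge\psi(x)-6\sigma$.

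*The rules survive.* For $k\ge0$ call $x$ *$k$-close* if $\psi(x)\ge1-k\sigma$. By lemma 3 this means that $x+(|x|+k)\sigma\mathbf 0\in C$. Hence:

* $\mathbf 0$ and $p+\neg p$ are $0$-close;
* if $x+A+B$ is $k$-close, then $x+(A\otimes B)$ is $(k+1)$-close;
* if $x+A$ and $y+B$ are $k$-close, then $x+y+(A\,⅋\,B)$ is $(2k+1)$-close;
* if one of $x+A$ and $x+B$ is $k$-close, so is $x+(A\,\&\,B)$, and if both are, so is $x+(A\oplus B)$.

*The model.* Put $k_A=6^{1+\mathrm{depth}(A)}$, where literals and constants have depth $0$. For $A\in\Phi$ define $t_A$ by

$$t_A(\dagger)=0,\qquad x_{t_A}=A+k_A\sigma\mathbf 0 .$$

For small $\sigma$ all these functions lie in $\mathcal P$. We have $\psi(x+s\mathbf 0)=\psi(x)+(1+\sigma)s$. So (3) yields, for all $g,h\in\mathcal P$:

(a) if $g\,t_A\in\bot$, then $x_g+A$ is $(2k_A+1)$-close;

(b) if $g\,t_At_B\in\bot$, then $x_g+A+B$ is $(2k_A+2k_B+1)$-close;

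(c) if $x_g+x_h+A$ is $(k_A-6)$-close, then $gh\,t_A\in\bot$.

Let $\|p\|=\{t_p\}^{\perp\perp}$ for the atoms of $\Phi$. We show by induction that $t_E\in\|E\|$ for every $E\in\Phi$. This is trivial for $p$ and $\mathbf 1$. By (c) we have $t_{\mathbf 0}\in\bot$ and $t_pt_{\neg p}\in\bot$, which settles $\mathbf 0$ and $\neg p$. If $E$ has immediate subformulae $A$ and $B$, put $k=\max(k_A,k_B)$. Then $k_E-6=6k-6\ge4k+3$.

$E=A\otimes B$: Let $g\in(\|A\|\,\|B\|)^\perp$. Then $g\,t_At_B\in\bot$, so $x_g+E$ is $(4k+2)$-close by (b). By (c), $g\,t_E\in\bot$.

$E=A\,⅋\,B$: Let $g\in\|A\|^\perp$ and $h\in\|B\|^\perp$. By (a), $x_g+A$ and $x_h+B$ are $(2k+1)$-close, so $x_g+x_h+E$ is $(4k+3)$-close. By (c), $gh\,t_E\in\bot$.

$E=A\,\&\,B$: If $g\in\|A\|^\perp$, then $x_g+E$ is $(2k+1)$-close, so $g\,t_E\in\bot$. Thus $t_E\in\|A\|$, and likewise $t_E\in\|B\|$.

$E=A\oplus B$: If $g\in\|A\|^\perp\cap\|B\|^\perp$, then $x_g+E$ is $(2k+1)$-close, so $g\,t_E\in\bot$.

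The empty sequent fails in every model, so assume that $\Gamma=\sum\alpha_AA$ is nonempty. Then $f=\prod_{\alpha_A>0} t_A^{\alpha_A}$ belongs to $\|\Gamma\|$ and vanishes at $\dagger$. As $\sigma\to0$ we have $x_f\to\Gamma$, so the quantity compared with $1$ in (2) tends to $\rho(\Gamma)<1$. For small $\sigma$, therefore, $f\notin\bot$. □

**Proof of theorem 3** The first assertion is theorem 2 applied to $\Gamma+\delta\mathbf 0$, together with weakening.

By the preceding proof, an invalid rational sequent has a finite countermodel with $\varepsilon=1/2$ in which its atoms denote facts of the form $\{t\}^{\perp\perp}$. For given numbers of worlds and priors, the existence of such a countermodel is a first-order sentence about the ordered field of reals. It is therefore decidable [Tarski 51], and invalidity is recursively enumerable.

Searching for derivations of the sequents $\Gamma+\delta\mathbf 0$ approximates $d(\Gamma)$ from above. Searching for countermodels, starting from the bound $0$, approximates it from below. □

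We now turn to theorem 4. The encoding of Post's problem by affine contractions goes back to [Dube 93]. Testing equality by a squared difference is a standard device for probabilistic automata; see [Blondel and Canterini 03].

Take the two letters to be the digits $1$ and $3$. Assume $|\Sigma|\ge2$, repeating a pair if necessary. For a word $u=d_1\dots d_m$ let

$$F_u(\xi)=\sum_i d_i5^{-i}+5^{-m}\xi .$$

Then $F_{uv}=F_u\circ F_v$. If neither of $u,v$ is a prefix of the other, the intervals $F_u[0,1]$ and $F_v[0,1]$ are disjoint.

Let $J=\{0,1\}^4$, and let $e_i$ ($i\in J$) be the coordinate vectors of $\mathbb R^J$. Let $\beta(\xi_1,\dots,\xi_4)\in\mathbb R^J$ be the law of four independent bits with means $\xi_1,\dots,\xi_4$. For $a\in\Sigma$ define a rational column-stochastic matrix $H_a$ by

$$H_a\,\beta(\xi_1,\xi_2,\xi_3,\xi_4)=\beta(F_{u_a}\xi_1,F_{u_a}\xi_2,F_{v_a}\xi_3,F_{v_a}\xi_4).$$

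The instances $\xi\in J$ specify its columns. The identity then holds on $[0,1]^4$, because both sides are affine in each variable. For $\tau=a_1\dots a_n$ put $H_\tau=H_{a_1}\cdots H_{a_n}$ and $u_\tau=u_{a_1}\dots u_{a_n}$, and define $v_\tau$ likewise.

Let $\varphi(z)=\sum_{i\in J}z(i)(i_1-i_3)(i_2-i_4)$, so that $\varphi(\beta(\xi))=(\xi_1-\xi_3)(\xi_2-\xi_4)$. For $0\le l\le4$ let $U_l$ be the uniform distribution on the elements of $J$ with exactly $l$ ones. Exchanging the first and third bits shows that $\varphi(U_l)=0$. Put $b=625$.

**Lemma 4**

1. *If $a_1a_2\dots$ is a solution, there are probability vectors $z_0,z_1,\dots$ with all entries at least $1/b$ and with $z_{n-1}=H_{a_n}z_n$. Moreover $z_0$ is a convex combination $\sum_l\lambda_lU_l$ with all $\lambda_l\ge1/b$.*
2. *If there is no solution, there are $T\ge1$ and $\gamma>0$ such that $\varphi(H_\tau e_i)\ge\gamma$ for all $\tau\in\Sigma^T$ and $i\in J$.*

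**Proof** 1. Let $\xi_n$ and $\zeta_n$ have the base-five expansions $u_{a_{n+1}}u_{a_{n+2}}\dots$ and $v_{a_{n+1}}v_{a_{n+2}}\dots$. Both lie in $[1/5,4/5]$. Take $z_n=\beta(\xi_n,\xi_n,\zeta_n,\zeta_n)$. Since $\xi_0=\zeta_0$, we can take $\lambda_l=\binom4l\xi_0^l(1-\xi_0)^{4-l}$.

2. The words $\tau$ for which one of $u_\tau,v_\tau$ is a prefix of the other form a finitely branching tree. An infinite branch would be a solution. By König's lemma the tree therefore contains no word of some length $T$. For $\tau\in\Sigma^T$,

$$\varphi(H_\tau e_i)=\big(F_{u_\tau}(i_1)-F_{v_\tau}(i_3)\big)\big(F_{u_\tau}(i_2)-F_{v_\tau}(i_4)\big).$$

The two intervals are disjoint, so both factors are nonzero and have the same sign. Let $\gamma$ be the least of these finitely many products. □

**The sequent $\Gamma_{\mathcal I}$.** Choose an even integer $D>0$ such that all $DH_a$ and $DU_l$ are integral, and put $K=bD$. Superscripts are read modulo $2$. We use the following atoms:

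* *states* $o$ and $s_a^j$ ($a\in\Sigma$, $j=0,1$), where $o$ has parity $0$ and $s_a^j$ has parity $j$;
* *registers* $x_i^j$ ($i\in J$, $j=0,1$);
* three further atoms $y,r,c$.

Write $X^j(z)=\sum_iz(i)\,x_i^j$. An *instruction* is a pair $\Delta\rhd\Lambda$ of ordinary sequents from the following finite list:

$$\begin{array}{lrcl}
\text{start)}& o+Dy&\rhd&o+c+DX^0(U_l)\\[2pt]
\text{step)}& s_a^j+DX^{j-1}(H_ae_i)&\rhd&s_a^j+c+\frac D2x_i^j+\frac D2r\\[2pt]
\text{next)}& s+bc&\rhd&s_a^{j+1}\qquad(s\text{ a state of parity }j)\\[2pt]
\text{stop)}& s+bc+Kr&\rhd&\mathbf 0\qquad\quad\ \ (s\text{ any state})
\end{array}$$

Let $\bigotimes\Delta$ be the tensor of the members of $\Delta$, with multiplicities. By lemma 1, $\|\bigotimes\Delta\|=\|\Delta\|^{\perp\perp}$. Let $N$ be the tensor of the formulae $\bigotimes\Delta\to\bigotimes\Lambda$ over all instructions, and define

$$\Gamma_{\mathcal I}=o+Ky+(3b+3)N .$$

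Informally, the registers carry the vectors $z_n$. The atom $c$ certifies that a whole vector has been processed, and $r$ pays for stopping with probability one half after each round.

**Lemma 5** *If $\mathcal I$ has a solution, then $\Gamma_{\mathcal I}$ is valid.*

**Proof** Fix a model. We use lemma 2 with real weights. For each instruction we have $\|N\|\subseteq\|\bigotimes\Delta\to\bigotimes\Lambda\|$, and hence $\|N\|\,\|\Delta\|\subseteq\|\Lambda\|^{\perp\perp}$. So for every sequent $\Theta$,

$$\Theta+\Lambda\text{ holds}\quad\Longrightarrow\quad\Theta+\Delta+N\text{ holds}.\tag{4}$$

For an instruction of the form $s+\Delta\rhd s+\Lambda$ and a real $\alpha\ge1$, we also have

$$s+\Theta+\alpha\Lambda\text{ holds}\quad\Longrightarrow\quad s+\Theta+\alpha(\Delta+N)\text{ holds}.\tag{5}$$

To see this, write $\alpha=m+\lambda$ with $m\ge1$ an integer and $0\le\lambda<1$. One use of (4) gives $s+\Theta+(\alpha-1)\Lambda+\Delta+N$. Averaging this, with weight $\lambda$, against the hypothesis gives $s+\Theta+m\Lambda+\lambda(\Delta+N)$. Now use (4) another $m$ times.

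Take $a_n,z_n,\lambda_l$ from lemma 4, and put $s_n=s^n_{a_n}$. We show by induction on $k$ that, for all $n\ge1$, the sequent

$$S(n,k)=s_n+KX^{n-1}(z_{n-1})+(2b+2)N+2^{-k}\mathbf 0$$

holds. For $k=0$ it is a weakening of $\mathbf 0$. Suppose that $S(n+1,k)$ holds. By (4), the instructions next) and stop) give respectively

$$s_n+bc+KX^n(z_n)+(2b+3)N+2^{-k}\mathbf 0\qquad\text{and}\qquad s_n+bc+Kr+N .$$

Their average with equal weights is

$$s_n+\sum_{i\in J}b\,z_n(i)\Big(c+\tfrac D2x_i^n+\tfrac D2r\Big)+(b+2)N+2^{-k-1}\mathbf 0 .$$

The weights $b\,z_n(i)$ are at least $1$ and sum to $b$. Apply (5) to the sixteen step) instructions of $s_n$. Since $H_{a_n}z_n=z_{n-1}$, the result is $S(n,k+1)$.

From $S(1,k)$ and next) we now obtain

$$o+\sum_lb\lambda_l\big(c+DX^0(U_l)\big)+(2b+3)N+2^{-k}\mathbf 0 .$$

Applying (5) to the five start) instructions gives $\Gamma_{\mathcal I}+2^{-k}\mathbf 0$. As $k$ is arbitrary, $\Gamma_{\mathcal I}$ holds by lemma 2. □

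**Lemma 6** *Suppose that $\mathcal I$ has no solution. Take $T$ from lemma 4, and let $Z$ be the set of nonempty words over $\Sigma$ of length at most $T$. There is $\nu>0$, depending only on $\mathcal I$, with the following property. Let $1\le m'<m$ be integers, let $\kappa=m'/m$, and let $0<\varepsilon\le\kappa^{T+1}$. Then the uniform frame on $W=\{1,\dots,m\}^Z$ with threshold $\varepsilon$ has a model in which $\|\Gamma_{\mathcal I}\|$ contains the constant $\varepsilon\kappa^{-\nu}$.*

**Proof** Throughout, $\tau$ ranges over the words of length at most $T$, including the empty word $\emptyset$.

*Prices.* For a probability vector $z$ put $\varphi_\tau(z)=2^{|\tau|}(\varphi(H_\tau z)-\gamma)$. These functions are affine, and

$$\varphi_\emptyset(U_l)=-\gamma,\qquad \varphi_\tau(H_ae_i)=\tfrac12\varphi_{\tau a}(e_i),\qquad \varphi_\tau(e_i)\ge0\ \text{ if }|\tau|=T.\tag{6}$$

Choose $L\ge\gamma$ bounding all $|\varphi_\tau(e_i)|$. Put

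$$\ell_n=(T-n)L\quad(-1\le n\le T),\qquad P_\tau(i)=\ell_{|\tau|}+\varphi_\tau(e_i).$$

Then $P_\tau(i)\ge0$. If $\tau'$ is a prefix of $\tau$ and their lengths have the same parity, then $P_{\tau'}(i)\ge P_\tau(i)$. Define $\theta\in(0,1)$ by $\theta^{K\ell_{-1}}=\kappa$, and put $\nu=\gamma/\ell_{-1}$.

*Cells.* A *$\tau$-cell* is a subset of $W$ obtained by restricting each coordinate indexed by a nonempty prefix of $\tau$ to some set of $m'$ values. Its measure is $\kappa^{|\tau|}$, and the only $\emptyset$-cell is $W$. Write $1_S$ for the indicator of $S$, and $\mu$ for the uniform prior. Every $\tau$-cell $S$ has two properties.

(C1) If $|\tau|<T$ and $a\in\Sigma$, then $1_S/\mu(S)$ is the average of the functions $1_{S'}/\mu(S')$ over the $\tau a$-cells $S'\subseteq S$.

(C2) If $\tau'$ is not a prefix of $\tau$ and $S'$ is a $\tau'$-cell, then $\mu(S\cap S')\le\kappa\mu(S)$. Indeed, the coordinate $\tau'$ is free in $S$ and restricted in $S'$.

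*The model.* Let $s_\emptyset=o$, and let $s_\tau=s_a^{|\tau|}$ if $\tau$ ends in $a$. For each $\tau$ of length $n$ and each $\tau$-cell $S$, introduce the following *generators*:

$$\varepsilon\,\theta^{-K\ell_{n-1}}\frac{1_S}{\mu(S)}\ \text{ for }s_\tau,\qquad \theta^{P_\tau(i)}1_S\ \text{ for }x_i^n,\qquad \theta^{\ell_n}1_S\ \text{ for }r .$$

The atoms $c$ and $y$ have one generator each, the constants $\theta^{DL}$ and $\theta^{\ell_{-1}-\gamma}$ respectively. A state generator is at most $\varepsilon\kappa^{-1-T}\le1$, so all generators lie in $\mathcal P$. For the other generators we call the exponent of $\theta$ the *price*. Interpret each atom by the $\perp\perp$-closure of its set of generators.

*The instructions are true.* We claim that $\|\bigotimes\Delta\|\subseteq\|\bigotimes\Lambda\|$ for every instruction. By lemma 1 it suffices to show that $h\in\|\bigotimes\Lambda\|$ whenever $h$ is a product of generators, one for each occurrence of an atom in $\Delta$.

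Exactly one factor of $h$ is a state generator. Call it $g$, and let it come from the $\tau$-cell $S$, with $|\tau|=n$. Then $\int g\,d\mu\le\varepsilon/\kappa$. If another factor comes from a word that is not a prefix of $\tau$, then $h\in\bot$ by (C2), and we are done. So assume that all factors other than those for $c$ and $y$ come from prefixes of $\tau$.

start): Here $\tau=\emptyset$, and the factors other than $g$ have total price $D(\ell_{-1}-\gamma)$. The generators for $c+DX^0(U_l)$ that belong to the cell $W$ have total price $DL+D(\ell_0+\varphi_\emptyset(U_l))$. By (6) this is the same number. So $h$ is a product of generators for $\Lambda$.

step): Here $\tau=\tau'a$. The register factors come from prefixes of $\tau'$ whose lengths have the parity of $n-1$. By the monotonicity of prices and (6), their total price is at least

$$D\big(\ell_{n-1}+\varphi_{\tau'}(H_ae_i)\big)=DL+\tfrac D2P_\tau(i)+\tfrac D2\ell_n .$$

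The right side is the total price of the generators for $c+\frac D2x_i^n+\frac D2r$ that belong to $S$. Since $g$ vanishes outside $S$, the function $h$ is bounded above by a product of generators for $\Lambda$.

next): Here $h=\theta^{KL}g=\varepsilon\,\theta^{-K\ell_n}1_S/\mu(S)$. If $n=T$, then $h\in\bot$. Otherwise, by (C1), $h$ is an average of generators for $s_{\tau a}=s_a^{n+1}$, and facts are convex.

stop): Each factor for $r$ has price at least $\ell_n$. So $h\le\varepsilon1_S/\mu(S)$, and $h\in\bot$.

This proves the claim. Hence the constant $1$ belongs to each implication in $N$, and so to $\|N\|$. Taking the generators of $o$ and $y$, we find in $\|\Gamma_{\mathcal I}\|$ the constant

$$\varepsilon\,\theta^{-K\ell_{-1}}\,\theta^{K(\ell_{-1}-\gamma)}=\varepsilon\,\theta^{-K\gamma}=\varepsilon\kappa^{-\nu}.\qquad\square$$

**Proof of theorem 4** Part 1 is lemma 5. For part 2, apply lemma 6 with $m'=m-1$ and with $m$ so large that $\kappa^{T+1}\ge\varepsilon$. Since $\varepsilon\kappa^{-\nu}>\varepsilon$, the sequent fails.

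If the prior is atomless, divide the space into $|W|$ pieces of equal measure and regard the generators as functions constant on each piece. The proof of lemma 6 applies unchanged, since it uses only integrals, pointwise inequalities and finite averages of products of generators. □

**Proof of theorem 5** By theorem 4, $\Gamma_{\mathcal I}$ is valid in $\mathcal K$ iff $\mathcal I$ has a solution. The upper bound for the class of all frames is in theorem 3. □

**Proof of theorem 6** On the uniform frame with $n\ge2$ worlds and $\varepsilon=1/n$, orthogonality means $\sum_wf(w)g(w)\le1$. By the bipolar theorem, the facts are exactly the nonnegative parts of the unit balls of standard norms. Under this correspondence $\neg$ is ${}^*$, $\otimes$ is $\odot$, and $\bot$ is $\ell^1$. The case $n=1$ is trivial.

Write $\bigotimes\Gamma_{\mathcal I}$ as a term in $\otimes$ and $\neg$. If $\mathcal I$ has a solution, its value is always $\ell^1$, by lemma 5. Otherwise apply lemma 6 with $m'=1$ and $\varepsilon=m^{-|Z|}$. This is allowed because $|\Sigma|\ge2$ gives $|Z|\ge T+1$. The unit ball of the value then contains a vector of $\ell^1$ norm $m^\nu$, which is unbounded as $m$ grows. □

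The last lemma adapts the factorization theorem of [Lozanovskii 69], and its usual variational proof, to functions bounded by $1$.

**Lemma 7** *In a finite precise frame, let $G$ be a fact and let $f\in\bot$. Then $f\le kk'$ for some $k\in G$ and $k'\in G^\perp$.*

**Proof** Worlds of probability zero do not affect membership in a fact, so we discard them. Increasing $f$ if necessary, assume $\int f\,d\mu=\varepsilon$.

The compact convex set $G$ contains the constant $\varepsilon$. Hence $\int f\log k\,d\mu$ attains a finite maximum at some $k\in G$, and $k>0$ wherever $f>0$. Put $k'=f/k$, with $k'=0$ where $f=0$. Differentiating at $k$ in the direction of $g$ gives

$$\int gk'\,d\mu\le\varepsilon\qquad(g\in G).\tag{7}$$

It remains to show that $k'\le1$. This is clear where $k=1$. If $k(w)<1$, let

$$g=(1-t)k+t\varepsilon\,1_{\{w\}}/\mu(w).$$

For small $t>0$ we have $g\in\mathcal P$. For every $h\in G^\perp$, $\int gh\,d\mu\le(1-t)\varepsilon+t\varepsilon h(w)\le\varepsilon$, so $g\in G$. Now (7) reads $(1-t)\varepsilon+t\varepsilon k'(w)\le\varepsilon$, which gives $k'(w)\le1$. □

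**Proof of theorem 7** Work in a model on a finite precise frame, and let $u\in\|q\|$ and $v\in\|\neg(q\otimes q)\|$. We must show that $uv^2$ belongs to the right side of the sequent.

Since $u^2v\in\bot$, lemma 7 gives $u^2v\le kk'$ with $k\in\|p\|$ and $k'\in\|\neg p\|$. For $k_1\in\|p\|$ and $u_1\in\|q\|$ we have

$$\sqrt{k'v}\;k_1u_1\le\sqrt{k'k_1}\,\sqrt{vu_1^2}\in\bot .$$

Hence $\sqrt{k'v}\in\|\neg(p\otimes q)\|$. Symmetrically, $\sqrt{kv}\in\|\neg(\neg p\otimes q)\|$. The product of these two functions is at least $uv^{3/2}\ge uv^2$, as required.

For the second assertion, consider the additive monoid of triples $y\in\mathbb R_+^3$ with $y_3\ge\max(y_1,y_2)$. Let scalar multiples play the role of powers, and put $\bot=\{y:y\ge(2,2,3)\}$. Each fact consists of all triples above a least one, with which we identify it. In particular, facts are convex and closed under adding elements of the monoid. So the proof of lemma 2 shows that the axioms and rules of DBL are sound here.

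Negation sends $y$ to the least element of the monoid above $(2,2,3)-y$. Take the facts $p=(0,2,2)$ and $q=(1,1,\frac32)$. Then

$$\neg p=(2,0,2),\quad\neg(q\otimes q)=(0,0,0),\quad\neg(p\otimes q)=(1,0,1),\quad\neg(\neg p\otimes q)=(0,1,1).$$

The negation of the right side of the sequent is therefore $(1,1,1)$. If $\Gamma$ is the one-sided form of the sequent, the third coordinates in $\Gamma+\delta\mathbf 0$ add up to $\frac52+3\delta$. For $\delta<1/6$ this is less than $3$, so $\Gamma+\delta\mathbf 0$ is not derivable. By theorem 2, $\Gamma$ has a countermodel on a finite frame. □

## References

[Bacci et al. 23] G. Bacci, R. Mardare, P. Panangaden, G. Plotkin. Propositional logics for the Lawvere quantale. arXiv:2302.01224, 2023.

[van Benthem, Gerbrandy and Kooi 09] J. van Benthem, J. Gerbrandy, B. Kooi. Dynamic update with probabilities. *Studia Logica* 93, 2009.

[Blondel and Canterini 03] V. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* 36, 2003.

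[Boldrin and Sossai 95] L. Boldrin, C. Sossai. An algebraic semantics for possibilistic logic. *Proc. Uncertainty in Artificial Intelligence*, 1995.

[Capucci et al. 26] M. Capucci, R. Atkey, M. L. Daggitt, C. Grellois, E. Komendantskaya. Adequate losses via quantitative linear logic. arXiv:2605.13348, 2026.

[Danos and Ehrhard 11] V. Danos, T. Ehrhard. Probabilistic coherence spaces as a model of higher-order probabilistic computation. *Information and Computation* 209, 2011.

[Dube 93] S. Dube. Undecidable problems in fractal geometry. *Complex Systems* 7, 1993.

[Field 78] H. Field. A note on Jeffrey conditionalization. *Philosophy of Science* 45, 1978.

[Finkel 15] O. Finkel. The exact complexity of the infinite Post Correspondence Problem. *Information Processing Letters* 115, 2015.

[Galatos et al. 26] N. Galatos, P. Jipsen, S. B. Knudstorp, R. Ramanayake. The logic of bunched implications is undecidable. arXiv:2603.01595, 2026.

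[Girard 87] J.-Y. Girard. Linear logic. *Theoretical Computer Science* 50, 1987.

[Kolwicz, Leśnik and Maligranda 14] P. Kolwicz, K. Leśnik, L. Maligranda. Pointwise products of some Banach function spaces and factorization. *Journal of Functional Analysis* 266, 2014.

[Kopylov 95] A. P. Kopylov. Decidability of linear affine logic. *Proc. Logic in Computer Science*, 1995.

[Lincoln et al. 92] P. Lincoln, J. Mitchell, A. Scedrov, N. Shankar. Decision problems for propositional linear logic. *Annals of Pure and Applied Logic* 56, 1992.

[Lozanovskii 69] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal* 10, 1969.

[Okada and Terui 99] M. Okada, K. Terui. The finite model property for various fragments of intuitionistic linear logic. *Journal of Symbolic Logic* 64, 1999.

[Pavelka 79] J. Pavelka. On fuzzy logic I, II, III. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 25, 1979.

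[Ruohonen 85] K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektronische Informationsverarbeitung und Kybernetik* 21, 1985.

[Schep 10] A. R. Schep. Products and factors of Banach function spaces. *Positivity* 14, 2010.

[Tarski 51] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[Wagner 02] C. G. Wagner. Probability kinematics and commutativity. *Philosophy of Science* 69, 2002.
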